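\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the limit distribution of the split likelihood ratio test:\\
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal inference turns a likelihood ratio computed from split data into a
test that is valid at every sample size. Its local power in regular models is
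described by a limit theorem of Strieder and Drton. The assumptions of that
theorem are weak, and the existing proof draws on results that rest on bracketing
entropy, chaining, peeling and contiguity. We give a self-contained proof under
the same assumptions that needs none of these. Its main step is a single
quadratic expansion of the log-likelihood, valid on a fixed neighborhood of the
true parameter. Two changes of variables and a short comparison argument reduce
this expansion to the variance of a sum of independent vectors.
\end{abstract}

\tableofcontents

\section{Introduction}

Calibrating a likelihood ratio test usually calls for distribution theory that is
specific to the model. The \textit{split likelihood ratio test} (SLRT) of
\citet{universal} does without it. One part of the sample is used to fit the full
model, the other part is used to compare this fit with the null hypothesis, and
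Markov's inequality supplies the critical value. To measure the resulting loss of
power, \citet[Theorem~3.1]{sd} determined the limit distribution of the test
statistic under local alternatives. Their theorem is the source of the noncentral
split chi-square distributions and of their rule for choosing the splitting ratio.

The conservativeness of the test has also been studied by \citet{tsedavison}, and
under misspecification by \citet{takatsu}. Recently, \citet{tse} obtained the
null limit for nested regular models under a separate set of conditions. For the
full theorem, we know of no proof other than the original one. That proof
combines several results from \citet{vdv}: a locally uniform expansion of the
likelihood, the $\sqrt n$-consistency of maximum likelihood estimators, their
asymptotic linearity, and Le Cam's first and third lemmas. Most of the difficulty
lies in the first three. As the log-densities are only Lipschitz in the
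parameter, Taylor's theorem is not available, and these results are derived from
empirical process theory.

The aim of this paper is a simpler proof of the whole theorem, including these
ingredients. After recalling the test (Section~\ref{background}), we deduce the
theorem from one expansion of the log-likelihood (Section~\ref{sec:limit}) and
prove this expansion from first principles (Section~\ref{sec:expansion}). Two
changes of variables do the work. The map $u\mapsto u/(1+\|u\|)$ sends the local
parameter into the unit ball, which makes a separate theorem on rates of
convergence unnecessary. Passing to integer and fractional parts then makes the
Lipschitz constant of the remainder small, which takes the place of chaining. The
cross-fit statistic is covered as well (Section~\ref{crossfit}), and
Section~\ref{discussion} compares the two proofs.

We have not seen these two changes of variables used for this purpose. The other
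ideas are known, and we include their short proofs. Remainders that may grow with
the local parameter go back to \citet{huber} and \citet{pollard}, and the
reduction of a likelihood ratio to a distance to \citet{chernoff}.
Lemma~\ref{lem:dqm} and our change of measure are streamlined forms of the
arguments for Theorems~5.39 and~6.6 in \citet{vdv}. Symmetrization and
contraction are standard \citep{lt}, and our comparison step is a variant of the
argument of \citet{meir} and \citet{maurer}.

\paragraph*{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|x-S\|=\inf_{v\in S}\|x-v\|$ for
the distance to a set, and $\tod$ for convergence in distribution. For a
probability measure $P$, let $Pg=\int g\,dP$ and $\|g\|_P=(Pg^2)^{1/2}$. Given
i.i.d.\ $X_1,\dots,X_n\sim P$, put $\G_ng=n^{-1/2}\sum_{i=1}^n(g(X_i)-Pg)$. The
symbols $o_P$ and $O_P$ have their usual meaning.

\section{Background on the split likelihood ratio test}\label{background}

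Consider a model $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\R^d$, with
densities $p_\theta$ relative to a measure $\mu$, and a null hypothesis
$\Theta_0\subset\Theta$. Fix $m_0\in(0,1)$ and put $m_1=1-m_0$. An i.i.d.\ sample
of size $n$ is divided into parts $D_k=\{X_{1,k},\dots,X_{n_k,k}\}$, $k=0,1$, of
sizes $n_0=\lfloor m_0n\rfloor$ and $n_1=n-n_0$, with log-likelihoods
\[
\ell_k(\theta)=\sum_{i=1}^{n_k}\log p_\theta(X_{i,k}).
\]
Let $\widehat\theta_{n,0}$ maximize $\ell_0$ over $\Theta_0$, and let
$\widehat\theta_{n,1}$ maximize $\ell_1$ over $\Theta$. The SLRT at level
$\alpha$ rejects when
\begin{equation}\label{eq:stat}
\Lambda_n=2\big(\ell_0(\widehat\theta_{n,1})-\ell_0(\widehat\theta_{n,0})\big)
\end{equation}
exceeds $-2\log\alpha$. As usual, estimators are understood to be measurable. The
value assigned to $\Lambda_n$ when \eqref{eq:stat} is not finite plays no role
below.

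\section{Asymptotic theory for the SLRT}

Fix a point $\theta_0\in\Theta_0$ that is interior to $\Theta$. We work under the
assumptions of \citet{sd}.
\begin{itemize}
\item[(A1)] There is a score function $s$ with finite, nonsingular information
$I(\theta_0)=P_{\theta_0}ss^T$ such that, as $\theta\to\theta_0$,
\[
\int\Big(\sqrt{p_\theta}-\sqrt{p_{\theta_0}}
-\tfrac12(\theta-\theta_0)^Ts\,\sqrt{p_{\theta_0}}\Big)^2d\mu
=o(\|\theta-\theta_0\|^2).
\]
Moreover, $|\log p_\theta-\log p_{\theta'}|\le L\|\theta-\theta'\|$ for all
$\theta,\theta'$ near $\theta_0$, where $L$ is a measurable function with
$P_{\theta_0}L^2<\infty$.
\item[(A2)] Under $P_{\theta_0}$, both $\widehat\theta_{n,0}$ and
$\widehat\theta_{n,1}$ tend to $\theta_0$ in probability.
\item[(A3)] The sets $H_n=\sqrt n(\Theta_0-\theta_0)$ have a limit $H_0$. That
is, each point of $H_0$ is the limit of a sequence $h_n\in H_n$, and every
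subsequential limit of any sequence $h_n\in H_n$ lies in $H_0$.
\end{itemize}

\subsection{Asymptotic distribution}\label{sec:limit}

\begin{theorem}[Limit of the split likelihood ratio statistic; \citealp{sd}]
\label{thm:main}
Assume (A1)--(A3), and let $\theta_n=\theta_0+h/\sqrt n$ with $h\in\R^d$. If the
sample is drawn from $P_{\theta_n}$, then
\[
\Lambda_n\;\tod\;
\big\|X+\sqrt{m_0}\,I(\theta_0)^{1/2}h-I(\theta_0)^{1/2}H_0\big\|^2
-\big\|X-\sqrt{m_0/m_1}\,Y\big\|^2
\]
for independent $X,Y\sim\mathcal N_d(0,\Id)$.
\end{theorem}

The reparametrization $\theta\mapsto I(\theta_0)^{1/2}(\theta-\theta_0)$
preserves $\Lambda_n$ and the assumptions, and it multiplies $h$ and $H_0$ by
$I(\theta_0)^{1/2}$. From now on we therefore take $\theta_0=0$ and
$I(\theta_0)=\Id$. Write $P=P_0$ and $f_\theta=\log(p_\theta/p_0)$, and let
$B\subset\Theta$ be a ball around $0$ on which the Lipschitz bound holds. When
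working under $P$, we discard the null set on which $p_0=0$ or $L=\infty$.

The proof rests on the following expansion, which is proved in
Section~\ref{sec:expansion}.

\begin{proposition}[Quadratic expansion]\label{prop:expansion}
Assume (A1) and let $X_1,\dots,X_n$ be i.i.d.\ from $P$. Then $Ps=0$, and for all
$u\in\sqrt nB$,
\[
\Big|\sum_{i=1}^nf_{u/\sqrt n}(X_i)-u^T\G_ns+\tfrac12\|u\|^2\Big|
\le\big(R_n+\omega(u/\sqrt n)\big)(1+\|u\|)^2 .
\]
Here $R_n\ge0$ does not depend on $u$ and satisfies $\E R_n\to0$, and $\omega$ is
a nonrandom function with $\omega(\theta)\to\omega(0)=0$ as $\theta\to0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first work under $P$. Put $G_{n,k}=n_k^{-1/2}\sum_is(X_{i,k})$. The central
limit theorem gives $G_n:=(G_{n,0},G_{n,1})\tod G:=(X,Y)$. By
Proposition~\ref{prop:expansion}, any random vectors $u_n=o_P(\sqrt n)$ satisfy
\begin{equation}\label{eq:square}
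2\ell_k(u_n/\sqrt{n_k})-2\ell_k(0)
=\|G_{n,k}\|^2-\|G_{n,k}-u_n\|^2+o_P(1+\|u_n\|^2).
\end{equation}

\emph{Step 1: Maximizers.}
Let $\widehat u/\sqrt{n_k}$ be a consistent maximizer of $\ell_k$ over a set $S$
with $0\in S\subset\Theta$. At $u_n=\widehat u$ the left side of
\eqref{eq:square} is nonnegative. Hence
$\|\widehat u\|^2\le2\|G_{n,k}\|\,\|\widehat u\|+o_P(1+\|\widehat u\|^2)$, and so
$\widehat u=O_P(1)$. Let $v$ be the first point of a fixed dense sequence in
$\sqrt{n_k}S$ with $\|G_{n,k}-v\|<\|G_{n,k}-\sqrt{n_k}S\|+1/n$. Since $0\in S$,
also $v=O_P(1)$. Comparing \eqref{eq:square} at $\widehat u$ and at $v$ shows
that $\|G_{n,k}-\widehat u\|^2\le\|G_{n,k}-v\|^2+o_P(1)$, and therefore
\begin{equation}\label{eq:proj}
\|G_{n,k}-\widehat u\|^2=\|G_{n,k}-\sqrt{n_k}S\|^2+o_P(1).
\end{equation}

\emph{Step 2: The statistic.}
For $k=1$ and $S=\Theta$, the distance on the right of \eqref{eq:proj} is zero
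with probability tending to one, because $B\subset\Theta$. Thus
$\sqrt{n_1}\,\widehat\theta_{n,1}=G_{n,1}+o_P(1)$.

For $k=0$ and $S=\Theta_0$, this distance is $\|G_{n,0}-H_0\|+o_P(1)$. Indeed,
$\|x-H_n\|\to\|x-H_0\|$ for each $x$: the first half of (A3) bounds the upper
limit, and the second half bounds the lower limit, since almost nearest points to
$x$ in $H_n\ni0$ form a bounded sequence. Distance functions are $1$-Lipschitz,
so the convergence is uniform on bounded sets.

Now apply \eqref{eq:square} with $k=0$ at $\sqrt{n_0}\,\widehat\theta_{n,1}$ and
at $\sqrt{n_0}\,\widehat\theta_{n,0}$, and subtract. This gives
\begin{equation}\label{eq:Phi}
\Lambda_n=\Phi(G_n)+o_P(1),\qquad
\Phi(x,y):=\|x-H_0\|^2-\|x-\sqrt{m_0/m_1}\,y\|^2 .
\end{equation}

\emph{Step 3: Local alternatives.}
Let $Z_n=\prod_{i,k}(p_{\theta_n}/p_0)(X_{i,k})$ and
$a=(\sqrt{m_0}\,h,\sqrt{m_1}\,h)$. Taking $u_n=\sqrt{n_k/n}\,h$ in
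\eqref{eq:square} yields $\log Z_n=a^TG_n-\|a\|^2/2+o_P(1)$. For continuous
$\varphi:\R\to[0,1]$, Fatou's lemma for convergence in distribution gives
\[
\liminf_n\E_{\theta_n}\varphi(\Lambda_n)
\ge\liminf_n\E_0\big[\varphi(\Lambda_n)Z_n\big]
\ge\E\big[\varphi(\Phi(G))\,e^{a^TG-\|a\|^2/2}\big]
=\E\,\varphi(\Phi(G+a)).
\]
The same holds for $1-\varphi$, so $\Lambda_n\tod\Phi(G+a)$ under $P_{\theta_n}$.
The shift by $a$ cancels in the second term of $\Phi$, which leaves the stated
limit.
\end{proof}

\subsection{Quadratic expansion of the log-likelihood}\label{sec:expansion}

Proposition~\ref{prop:expansion} needs one lemma for the mean of the
log-likelihood and one for its fluctuations.

\begin{lemma}[A single observation]\label{lem:dqm}
Under (A1) we have $Ps=0$ and, as $\theta\to0$,
\[
\|f_\theta-\theta^Ts\|_P=o(\|\theta\|),\qquad
Pf_\theta=-\tfrac12\|\theta\|^2+o(\|\theta\|^2).
\]
\end{lemma}

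\begin{proof}
Let $w_\theta=2(e^{f_\theta/2}-1)$. The first part of (A1) gives
\[
\|w_\theta-\theta^Ts\|_P=o(\|\theta\|),\qquad
Pw_\theta=-\int(\sqrt{p_\theta}-\sqrt{p_0})^2d\mu
=-\tfrac14\|\theta\|^2+o(\|\theta\|^2).
\]
As $|f_\theta|\le L\|\theta\|$, we have $w_\theta-f_\theta=O(\|\theta\|^2)$
pointwise. Thus $(f_\theta-\theta^Ts)/\|\theta\|\to0$ in probability. This ratio
is dominated by $L+\|s\|$, so it tends to zero in $L^2(P)$.

Integrating $y\le e^y-1\le e^y(e^y-1)$ from $0$ to $f_\theta/2$ shows that
$w_\theta-f_\theta$ lies between $f_\theta^2/4$ and $w_\theta^2/4$. By the
Cauchy--Schwarz inequality, both bounds are within $o(\|\theta\|^2)$ of
$(\theta^Ts)^2/4$ in $L^1(P)$. Hence
$P(w_\theta-f_\theta)=\|\theta\|^2/4+o(\|\theta\|^2)$, which gives the expansion
of $Pf_\theta$. Finally, $\theta^TPs=Pf_\theta+o(\|\theta\|)=o(\|\theta\|)$, so
$Ps=0$.
\end{proof}

\begin{lemma}[Lipschitz families with a small envelope]\label{lem:max}
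Let $0\in T\subset[-1,1]^d$, and let $g_t$, $t\in T$, be measurable functions
with $g_0=0$, $|g_t|\le F$ and $|g_t-g_{t'}|\le K\|t-t'\|$, where
$F,K\in L^2(P)$. Then for all integers $n,N\ge1$,
\[
\E\sup_{t\in T}|\G_ng_t|\le4(2d)^{3/2}\Big(\frac{\|K\|_P}{N}+2N\|F\|_P\Big).
\]
\end{lemma}

\begin{proof}
By continuity in $t$, we may take $T$ countable. Put $q=2d$ and $A=K/N+2NF$. With
integer parts taken coordinatewise, define
\[
\psi(t)=\big(\lfloor Nt\rfloor/N,\;Nt-\lfloor Nt\rfloor\big)\in[-1,1]^q .
\]
If $\lfloor Nt\rfloor=\lfloor Nt'\rfloor$, then $\|\psi(t)-\psi(t')\|=N\|t-t'\|$.
Otherwise $\|\psi(t)-\psi(t')\|\ge1/N$, while $|g_t-g_{t'}|\le2F$. In both cases,
\begin{equation}\label{eq:fold}
|g_t-g_{t'}|\le A\|\psi(t)-\psi(t')\|\le A\sum_{j=1}^q|\psi_j(t)-\psi_j(t')|.
\end{equation}

Let $\varepsilon$ be a uniform random sign, and let $V$ be uniform on the $2q$
vectors $\pm qe_j$, where $e_1,\dots,e_q$ is the standard basis. For fixed $x$
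and any bounded $b:T\to\R$, \eqref{eq:fold} gives
\begin{align}
2\,\E\sup_t\{b(t)+\varepsilon g_t(x)\}
&=\sup_{t,t'}\{b(t)+b(t')+g_t(x)-g_{t'}(x)\}\notag\\
&\le\frac1q\sum_{j=1}^q\sup_{t,t'}
\{b(t)+b(t')+qA(x)|\psi_j(t)-\psi_j(t')|\}\notag\\
&=2\,\E\sup_t\{b(t)+A(x)V^T\psi(t)\}.\label{eq:swap}
\end{align}
For the last equality, note that the absolute value can be dropped by symmetry in
$t$ and $t'$.

Take copies $X_i',\varepsilon_i,V_i$ of $X_1,\varepsilon,V$, independent of each
other and of the sample. By Jensen's inequality and the exchangeability of $X_i$
and $X_i'$,
\[
\sqrt n\,\E\sup_t\G_ng_t
\le\E\sup_t\sum_i\varepsilon_i\big(g_t(X_i)-g_t(X_i')\big)
\le2\,\E\sup_t\sum_i\varepsilon_ig_t(X_i).
\]
For $i=1,\dots,n$ in turn, replace $\varepsilon_ig_t(X_i)$ by
$A(X_i)V_i^T\psi(t)$. By \eqref{eq:swap}, applied conditionally with $b$ the sum
of the other terms, no replacement decreases the expectation. The vectors
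$A(X_i)V_i$ are independent and centered, and $\|\psi(t)\|\le\sqrt q$, so
\[
\sqrt n\,\E\sup_t\G_ng_t
\le2\sqrt q\,\Big(\E\Big\|\sum_iA(X_i)V_i\Big\|^2\Big)^{1/2}
=2q^{3/2}\sqrt n\,\|A\|_P .
\]
The same bound holds for the family $-g_t$. Both suprema are nonnegative since
$g_0=0$, and adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Let $\eta_{n,u}=\sqrt nf_{u/\sqrt n}-u^Ts$. This function vanishes at $u=0$ and
is Lipschitz in $u\in\sqrt nB$ with constant $K=L+\|s\|$. We have
\[
\sum_{i=1}^nf_{u/\sqrt n}(X_i)-u^T\G_ns+\tfrac12\|u\|^2
=\big(nPf_{u/\sqrt n}+\tfrac12\|u\|^2\big)+\G_n\eta_{n,u}.
\]
By Lemma~\ref{lem:dqm}, the term in parentheses has absolute value
$\omega(u/\sqrt n)\|u\|^2$ with $\omega$ as required. It remains to show that
$R_n:=\sup_u|\G_n\eta_{n,u}|/(1+\|u\|)^2$ satisfies $\E R_n\to0$.

Change variables by
\[
c=\frac1{1+\|u\|},\qquad t=cu,\qquad g_{n,t}=c^2\eta_{n,u}.
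\]
Then $c=1-\|t\|$, and $u\mapsto t$ maps $\sqrt nB$ bijectively onto a ball $T_n$.
These balls increase to the open unit ball $U$, and
$R_n=\sup_{t\in T_n}|\G_ng_{n,t}|$. Take two points, labeled so that $c\le c'$.
Then $c'-c\le\|t-t'\|$, and hence
\[
cc'\|u-u'\|=\|c'(t-t')+(c'-c)t'\|\le(c'+\|t'\|)\|t-t'\|=\|t-t'\|.
\]
Since also $(c'+c)\|u'\|\le2$, we obtain
\begin{equation}\label{eq:lip}
|g_{n,t}-g_{n,t'}|\le c^2K\|u-u'\|+(c'^2-c^2)K\|u'\|\le3K\|t-t'\|.
\end{equation}

Let $F_n=\sup_{t\in T_n}|g_{n,t}|$, and let $M\subset U$ be a finite $\delta$-net
of $U$. For large $n$ we have $M\subset T_n$, and \eqref{eq:lip} gives
$F_n\le3\delta K+\sum_{t\in M}|g_{n,t}|$. By Lemma~\ref{lem:dqm},
$\|g_{n,t}\|_P\to0$ for each fixed $t\in U$. As $\delta>0$ is arbitrary,
$\|F_n\|_P\to0$. Lemma~\ref{lem:max} now yields
$\limsup_n\E R_n\le12(2d)^{3/2}\|K\|_P/N$ for every $N$, so $\E R_n\to0$.
\end{proof}

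\begin{remark}
The weight $(1+\|u\|)^2$ serves two purposes. It is the factor by which
$u\mapsto t$ contracts radial distances, which explains \eqref{eq:lip}. It also
grows no faster than the drift $\|u\|^2/2$ of the log-likelihood, which is why
Step~1 gets the rate of convergence from a single inequality.
\end{remark}

\section{Extension to the cross-fit SLRT}\label{crossfit}

Let $\Lambda_n^{swap}$ be the statistic \eqref{eq:stat} after exchanging $D_0$
and $D_1$. The limit of $\Lambda_n+\Lambda_n^{swap}$ found by
\citet[Section~5]{sd} follows from the same proof.

\begin{corollary}[Limit of the cross-fit statistic]
Assume (A1)--(A3), where (A2) includes the swapped estimators, and write
$J=I(\theta_0)^{1/2}$. With $\theta_n$, $X$ and $Y$ as in
Theorem~\ref{thm:main}, under $P_{\theta_n}$,
\begin{align*}
\Lambda_n+\Lambda_n^{swap}\;\tod\;
&\|X+\sqrt{m_0}\,Jh-JH_0\|^2-\|X-\sqrt{m_0/m_1}\,Y\|^2\\
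&+\|Y+\sqrt{m_1}\,Jh-JH_0\|^2-\|Y-\sqrt{m_1/m_0}\,X\|^2 .
\end{align*}
\end{corollary}

\begin{proof}
Normalize as before. Steps~1 and~2 give $\Lambda_n^{swap}=\Psi(G_n)+o_P(1)$ with
$\Psi(x,y)=\|y-H_0\|^2-\|y-\sqrt{m_1/m_0}\,x\|^2$. Add this to \eqref{eq:Phi} and
apply Step~3 to $\Phi+\Psi$.
\end{proof}

\section{Conclusion}\label{discussion}

We have proved the limit theorem for the SLRT under its original assumptions, for
every local alternative and every limit set $H_0$. The argument uses the
multivariate central limit theorem and basic facts about integrals and
convergence in distribution. It quotes no result from likelihood theory or
empirical process theory.

The proof of \citet{sd} corresponds to our Section~\ref{sec:limit}, and the main
saving lies in what it takes from \citet{vdv}. There, the uniform expansion in
the proof of Theorem~7.12 comes from Lemma~19.31, which uses a functional central
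limit theorem under a bracketing condition. The $\sqrt n$-rate is Corollary~5.53,
which combines the peeling argument of Theorem~5.52 with a bracketing maximal
inequality. Both depend on chaining with truncation and Bernstein's inequality,
and the asymptotic linearity in Theorem~5.39 depends on both. Here, the
second-moment bound of Lemma~\ref{lem:max}, applied once, replaces this
machinery. The rates, the asymptotic linearity and the constrained maximum are
then all read off from Step~1, and a single use of Fatou's lemma takes the place
of contiguity.

\end{document}
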